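# Quickest Search and Learning Over Correlated Sequences: Sharp First-Order Cost and Asymptotic Bayes Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider an unlimited ordered supply of data sequences, each drawn from one of two known distributions $F_0$ and $F_1$ with $0<D_{\rm KL}(F_1\|F_0)<\infty$. The distributions of consecutive sequences form a Markov chain with two unknown parameters, which have a continuous and strictly positive prior density on the closed unit square. A sampler moves forward through the sequences, must find one drawn from $F_1$, and must also estimate the parameters. Heydari and Tajer studied optimality in probability for this problem, under a restriction on the relative sizes of the costs. This paper removes the restriction and determines the optimal cost to first order as measurements become cheap, both in probability and in expectation. One strategy attains both limits. The expected cost contains an additional search term, caused by kernels that rarely produce a desired sequence. The constants are characterized as limits of finite-horizon design problems. It is also shown that the expected cost of the earlier stopping rule stays bounded away from zero when only the sampling cost vanishes, while the optimal expected cost tends to zero.**

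***Index Terms*—Bayes risk, controlled sensing, hidden Markov models, quickest search, sequential estimation.**

## I. Introduction

A radio looking for an idle channel examines many data streams in order to find one with a desired distribution. Neighboring streams are often dependent, and the strength of the dependence is seldom known in advance. The measurements then serve two purposes: locating a desired stream and learning the dependence. These purposes compete, since the first calls for many measurements from one stream and the second calls for visits to many streams.

Quickest search was formulated for independent sequences in [2], and for a known Markov dependence kernel in [3]. Heydari and Tajer [1] introduced the problem with an unknown kernel $\epsilon$. They weight the detection error, the squared estimation error, and the number of measurements by costs $c_{\rm d}$, $c_{\rm e}$, and $c_{\rm s}$. Their main result [1, Theorem 6] asserts that a particular strategy is asymptotically optimal in probability when $c_{\rm s}/c_{\rm d}\to0$, $c_{\rm s}/c_{\rm e}\to0$, and $c_{\rm d}=O(c_{\rm e})$. The last condition confines the result to a regime in which searching is negligible compared with learning. The result also does not address the expected cost.

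This paper settles both matters to first order. We assume an unlimited supply of sequences, a divergence $D=D_{\rm KL}(F_1\|F_0)\in(0,\infty)$, and a continuous, strictly positive prior density on $[0,1]^2$. Whenever $\max\{c_{\rm d},c_{\rm e}\}/c_{\rm s}\to\infty$, the smallest cost attainable in probability is asymptotic to

$$2\sqrt{c_{\rm e}c_{\rm s}V(\epsilon)}+\frac{c_{\rm s}}{D}\log^+\frac{c_{\rm d}}{c_{\rm s}},\tag{1}$$

and the smallest expected cost is asymptotic to

$$2\sqrt{c_{\rm e}c_{\rm s}}\;\mathbb E\sqrt{V(\epsilon)}+c_{\rm s}\Big(\frac1D+K\Big)\log^+\frac{c_{\rm d}}{c_{\rm s}}.\tag{2}$$

Here $V$ is the best estimation variance per measurement over all adaptive switching rules, and $K>0$ measures the difficulty of catching a rare run of desired sequences. Thus (2) is not the expectation of (1). Nevertheless, a single strategy attains both.

Pointwise and Bayes asymptotic optimality in sequential estimation are due to Bickel and Yahav [4], [5]. Adaptive choice of experiments goes back to Chernoff [6], and choosing them after a pilot sample was developed in [7]. Estimation with such choices is treated in [8]–[10], where the law of a measurement is determined by the parameter and the selected experiment. That property fails here, because the information in a measurement depends on the preceding record.

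Two other lines of work are close to ours. For partially observed systems, Thorbergsson and Hooker [11] maximize the Fisher information about one parameter by dynamic programming, without a Bayes optimality theorem. For independent sequences, Lee and Valiant [12] determine the adaptive sample complexity of estimating a proportion of coins up to constant factors, and [13], [14] bound the cost of finding a rare sequence.

The proofs use three established ideas: the equivalence theorem of optimal design [15], exponential forgetting of filters [16], and a Newton correction of a pilot estimate, as applied to hidden Markov models in [17]. The needed versions are proved below. None of the optimality theorems of [1] is used.

Section II states the model, and Section III gives the constants and the lower bounds. Sections IV and V construct the search and learning routines. Section VI combines them and compares the result with [1]. Section VII treats spectrum sensing, and Section VIII concludes.

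## II. Model and Formulation

### A. Data Model

Sequence $i\in\{1,2,\dots\}$ has a type $\mathsf T_i\in\{0,1\}$ and is called *abnormal* if $\mathsf T_i=1$. Given the types, all measurements are independent, and those from sequence $i$ have distribution $F_{\mathsf T_i}$, with known density $f_{\mathsf T_i}$. We set $\mathsf T_0=0$. Given $\epsilon=(\epsilon_0,\epsilon_1)$, the types form a Markov chain with

$$\mathbb P_\epsilon(\mathsf T_i=1\mid \mathsf T_{i-1}=j)=\epsilon_j .$$

The vector $\epsilon$ has prior density $g$, and $g_0(0)=\int_0^1g(0,y)\,dy$. We write $\mathbb P$ for the joint law, $\mathbb P_\theta$ for the law given $\epsilon=\theta$, and $\mathbb P_\circ$ for the law under which every sequence is normal. The supply of sequences is unlimited, since the estimation error cannot vanish with a fixed number of them.

### B. Sampling Model

Let $s_t$ be the sequence measured at time $t$. We require $s_1=1$ and $s_{t+1}\in\{s_t,s_t+1\}$. Decisions may be randomized, and $\mathcal F_t$ denotes the record of measurements and random draws through time $t$.

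A strategy $\Phi$ consists of a switching rule, a $\mathbb P$-almost surely finite stopping time $\tau$, a declared sequence $\delta\le s_\tau$, and an estimate $\hat\epsilon$. In [1], sequence $\delta$ must have been measured within a recent window. Our lower bounds allow any visited sequence, and our strategy declares the last one. The results therefore hold for every window length.

### C. Problem Formulation

Define $\mathsf P=\mathbb P(\mathsf T_\delta=0\mid\mathcal F_\tau)$ and $\mathsf R=\mathbb E[\,|\epsilon-\hat\epsilon|^2\mid\mathcal F_\tau]$. The cost introduced in [1] is

$$\mathscr C_\Phi=c_{\rm d}\mathsf P+c_{\rm e}\mathsf R+c_{\rm s}\tau,$$

where $c_{\rm d},c_{\rm e}\ge0$ and $c_{\rm s}>0$. Put

$$M=\frac{c_{\rm d}}{c_{\rm s}},\qquad N=\sqrt{\frac{c_{\rm e}}{c_{\rm s}}},\qquad \Gamma=N+\log^+M,\qquad \bar{\mathscr C}_\Phi=\frac{\mathscr C_\Phi}{c_{\rm s}}=M\mathsf P+N^2\mathsf R+\tau .$$

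The asymptotic regime is $\Gamma\to\infty$, with no relation imposed between $M$ and $N$. All strategies may depend on the costs.

### D. Assumptions

The following two conditions hold throughout.

1. $D=\int f_1\log(f_1/f_0)$ satisfies $0<D<\infty$.
2. The density $g$ is continuous on $[0,1]^2$, and $g_{\min}=\min g>0$.

The second condition includes the product priors assumed in [1]. The first implies that $\beta=\int\sqrt{f_0f_1}$ lies in $(0,1)$.

## III. Fundamental Limits

An *$m$-design* is a possibly randomized switching rule that starts at a new sequence and takes exactly $m$ measurements. Let $I_\phi(\theta)$ be the Fisher information matrix of the record of an $m$-design $\phi$ started at sequence 1. Define

$$V_m(\theta)=m\inf_\phi\operatorname{tr}I_\phi(\theta)^{-1},$$

where a singular matrix gives the value $+\infty$.

Next, let $\mathbb Q_{j,y}$ be the law under which the abnormal sequences form a single run. The run starts at $j$, and its length exceeds $l$ with probability $y^l$. Define

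$$r_\phi(y)=\sum_{j=1}^m\mathbb Q_{j,y}(\mathsf T_{s_m}=1),\qquad K_m=\inf_\phi\int_0^1\frac{m\,g(0,y)}{r_\phi(y)}\,dy .$$

For small $\epsilon_0$, the design ends on an abnormal sequence with probability approximately $\epsilon_0r_\phi(\epsilon_1)$. The infimum stands outside the integral because $\epsilon_1$ cannot be learned before abnormal sequences are found.

**Theorem 1 (Constants):** The limit $V(\theta)=\lim_mV_m(\theta)$ exists and is finite, positive, and continuous on $(0,1)^2$. The limit $K=\lim_mK_m$ exists and satisfies

$$g_0(0)\le K\le\frac{g_0(0)}{(1-\beta)^2}.\tag{3}$$

*Proof:* Long designs are compared with repetitions of short ones. See Appendix B. ∎

Write $\mathcal L=2N\sqrt{V(\epsilon)}+D^{-1}\log^+M$, so that (1) equals $c_{\rm s}\mathcal L$.

**Theorem 2 (Pointwise Lower Bound):** For any strategies $\Phi$ and every $\eta>0$,

$$\mathbb P(\bar{\mathscr C}_\Phi<\mathcal L-\eta\Gamma)\to0\qquad\text{as }\Gamma\to\infty .$$

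*Proof:* The declared sequence needs about $D^{-1}\log M$ measurements, but it supplies only a bounded amount of information about $\epsilon$. The two costs therefore add. See Appendix C. ∎

The next theorem is the source of the extra term in (2).

**Theorem 3 (Tail of the Search Time):** Let $t\to\infty$, and let $\tau$ be the stopping time of a strategy that may depend on $t$. If $\mathbb P_\circ(\tau\le t)\to0$, then

$$\liminf\ t\,\mathbb P(\tau>t)\ge K .$$

*Proof:* For $\epsilon_0$ of order $1/t$, the likelihood ratio against $\mathbb P_\circ$ is bounded below by summing over the abnormal runs that the sampler could have passed without examining closely. See Appendix D. ∎

## IV. Emphasis on Detection

Fix $\eta\in(0,1/2]$ and put $b_\eta=\eta^{-1/2}/(1-\beta)$. By Theorem 1, there are $m\ge b_\eta/\eta$ and an $m$-design $\phi$ with

$$\int_0^1\frac{m\,g(0,y)}{r_\phi(y)}\,dy\le K+\eta .$$

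The *search routine* repeats the following round, each time starting at the next unvisited sequence.

1. *Screening.* With probability $1-\eta$, run $\phi$. With probability $\eta/2$, take one measurement from the next sequence. With probability $\eta/2$, take one from each of the next two sequences.
2. *Confirmation.* Take fresh measurements from the current sequence. Reject it when their likelihood ratio is at most $\eta$, and accept it when the ratio is at least $M\log M$.

The routine stops at the first acceptance or after $\lceil M\rceil$ rounds, and it declares the current sequence. Denote its duration by $\tau_{\rm d}$.

**Theorem 4:** If $\eta\to0$ sufficiently slowly as $M\to\infty$, then

$$\mathbb E\tau_{\rm d}\le\big(D^{-1}+K+o(1)\big)\log M,\qquad \tau_{\rm d}\le\big(D^{-1}+o_{\mathbb P}(1)\big)\log M,$$

and $M\,\mathbb P(\mathsf T_\delta=0)=o(\log M)$. These bounds are uniform over any sampling that precedes the routine.

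*Proof:* Confirmation costs $D^{-1}\log M$. The screening time is of order $1/\epsilon_0$, and its prior mean, truncated at order $M$, produces $K\log M$. See Appendix E. ∎

## V. Emphasis on Estimation

To *label* a sequence from $k$ measurements is to assign it the value 1 if their likelihood ratio exceeds one, and 0 otherwise. Put $\Theta_\kappa=[\kappa,1-\kappa]^2$ and $a(\theta)=\min\{\theta_0,1-\theta_1\}$.

Appendix B constructs a finite-horizon approximation $v_m(\theta)$ to $V(\theta)$. It also constructs a *learning round tuned to $\theta$*, which uses $m+O(\sqrt m)$ measurements and nearly attains $v_m(\theta)$. The *learning routine* has parameters $\kappa$ and $m$ and proceeds as follows.

1. *Pilot.* Label successive sequences from $\lceil10\log N/\log(1/\beta)\rceil$ measurements each. Continue until the labels, prefixed by 0, contain $q=\lceil N^{3/4}\rceil$ transitions from 1 to 0. If $\lceil N^2\rceil$ sequences do not suffice, end the routine. Otherwise set $\tilde\epsilon=(q/n_0,\,1-q/n_1)$, where $n_j$ counts the transitions that start from label $j$.
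2. *Interior case.* If $\tilde\epsilon\in\Theta_\kappa$, run $\lceil N\sqrt{v_m(\tilde\epsilon)}/m\rceil$ learning rounds tuned to $\tilde\epsilon$.
3. *Boundary case.* Otherwise, with $\tilde a=a(\tilde\epsilon)$, label $\lceil N/\sqrt{\tilde a}\rceil+1$ new sequences from $\lceil\log(4/\tilde a)/\log(1/\beta)\rceil$ measurements each.

Denote the duration by $\tau_{\rm e}$.

**Theorem 5:** We have $\mathbb E\sqrt{V(\epsilon)}<\infty$. Moreover, $\kappa$ and $m$ can be chosen as functions of $N$ so that some estimate $\check\epsilon$ based on the routine satisfies

$$\mathbb E\big[N^2|\check\epsilon-\epsilon|^2+\tau_{\rm e}\big]\le 2N\,\mathbb E\sqrt{V(\epsilon)}+o(N)\qquad\text{as }N\to\infty .$$

*Proof:* A Newton step is efficient in the interior. Near the boundary, a moment estimate has a cost that is integrable under the prior. See Appendix F. ∎

## VI. Combined Search and Estimation

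The strategy $\Phi^*$ is given in Algorithm 1, where $N_0$ and $M_0$ are sufficiently large fixed constants.

> **Algorithm 1: Search and Learning.**
> 1. If $N>N_0$, run the learning routine.
> 2. If $M>M_0$, run the search routine. Otherwise take one measurement from a new sequence.
> 3. Declare the current sequence and report $\hat\epsilon=\mathbb E[\epsilon\mid\mathcal F_\tau]$.

**Theorem 6 (Main Result):** Under the assumptions of Section II-D, let $\max\{c_{\rm d},c_{\rm e}\}/c_{\rm s}\to\infty$ in any manner.

1. The ratio of $\mathscr C_{\Phi^*}$ to (1) tends to one in probability. For any strategies $\Phi$ and every $\eta>0$,
$$\mathbb P\big(\mathscr C_{\Phi^*}\le(1+\eta)\mathscr C_\Phi\big)\to1 .$$
2. Both $\mathbb E\mathscr C_{\Phi^*}$ and $\inf_\Phi\mathbb E\mathscr C_\Phi$ are asymptotic to (2).

*Proof:* Theorems 4 and 5 give the upper bounds. For the lower bound in expectation, Theorem 3 is summed over the times between $\Gamma^2$ and $M/\Gamma^2$ and added to Theorem 2. See Appendix G. ∎

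Part 1 establishes the optimality property of [1, Theorem 6] for the new strategy and for all cost ratios, including $c_{\rm e}=0$ and $c_{\rm d}=0$. The next two propositions explain why a different strategy is used. The stopping rule in [1, (34)] stops only when the posterior error probability is at most $c_{\rm s}/c_{\rm d}$.

**Proposition 1:** Every strategy with $\mathsf P\le c_{\rm s}/c_{\rm d}$ almost surely has $\mathbb E\mathscr C_\Phi\ge g_{\min}c_{\rm d}/2$.

*Proof:* See Appendix H. ∎

For fixed $c_{\rm d},c_{\rm e}>0$, the expected cost of that stopping rule is thus bounded away from zero under every switching rule. By Theorem 6, the optimum is of order $\sqrt{c_{\rm s}}$.

The analysis of switching in [1, Appendix C] assigns a fixed Fisher matrix to each action and optimizes the bias of a coin that chooses between the actions. A coin with fixed bias belongs to the class of rules that take an i.i.d. number of measurements from each sequence, with finite mean and independently of the data. Let $V^{\rm ind}(p)$ be the infimum over this class of $\lim_m m\operatorname{tr}I_m^{-1}$, where $I_m$ is the Fisher information of the first $m$ measurements at $\theta=(p,p)$.

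**Proposition 2:** As $p\to0$,

$$\limsup V(p,p)\le(1-\beta)^{-3},\qquad V^{\rm ind}(p)\to\infty .$$

If $\int f_1^2/f_0<\infty$, then $V^{\rm ind}(p)\ge c\log(1/p)$ for some $c>0$ and all small $p$.

*Proof:* See Appendix H. ∎

Hence even the best fixed bias can lose an arbitrarily large factor in this information criterion. An analogous logarithmic gap for estimating one mixing proportion was found in [12].

## VII. Application to Spectrum Sensing

Suppose that busy and idle channels give Gaussian measurements with common variance $\sigma^2$ and means that differ by $\mu$. Then $D=\mu^2/(2\sigma^2)$ and $\beta=e^{-D/4}$. For the uniform prior on $[0,1]^2$, (3) becomes

$$1\le K\le(1-e^{-D/4})^{-2}.$$

In a pure search, the optimal expected cost asymptotically exceeds the optimal typical cost by the factor $1+DK$. At $\mu^2/\sigma^2=20$, this factor lies between 11 and 13. Increasing the signal-to-noise ratio drives the confirmation constant $1/D$ to zero, but $K$ tends to one. At high signal-to-noise ratio, the expected search cost is therefore governed by bands that are almost fully occupied.

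## VIII. Conclusion

We have determined the first-order cost of search and learning over Markov-dependent sequences, in probability and in expectation, for finite positive divergence and continuous positive priors. One strategy attains both limits for all relative sizes of the error costs. The results are asymptotic. The constants $V$ and $K$ are given by variational limits, and we claim neither a convergence rate for the cost nor an efficient way to compute the designs.

## Appendix A: Preliminaries

Let $L_n$ be the likelihood ratio of $F_1$ to $F_0$ for $n$ measurements from one sequence. We use three standard facts.

- **(W1)** A label from $k$ measurements is wrong with probability at most $\beta^k$ under either type.
- **(W2)** For $0<\eta\le1$, let $\sigma_\eta=\inf\{n\ge1:L_n\le\eta\}$. Under $F_0$ its mean is at most $b_\eta=\eta^{-1/2}/(1-\beta)$. Under $F_1$ it is finite with probability at most $\min\{\eta,\beta\}$.
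- **(W3)** Under $F_0$, the ratio $L_n$ ever reaches $h$ with probability at most $1/h$. Under $F_1$, the time to reach $h$, divided by $\log h$, tends to $1/D$ almost surely and in mean as $h\to\infty$.

The last assertion is the first-passage theorem for random walks with finite positive drift [18, Ch. 3]. The others follow from Markov's inequality for $L_n^{\pm1/2}$ and the maximal inequality for nonnegative supermartingales. The latter is applied to $L_n$ under $F_0$, and to $L_n^{-1}$ and $(L_n^{-1/2})_{n\ge1}$ under $F_1$.

Let $\Lambda_i$ be the likelihood ratio of all measurements taken from sequence $i$. Define

$$p_1=\theta_0,\qquad \pi_i=\frac{p_i\Lambda_i}{1-p_i+p_i\Lambda_i},\qquad p_{i+1}=\theta_0+(\theta_1-\theta_0)\pi_i .\tag{4}$$

The log-likelihood relative to $\mathbb P_\circ$ is the sum of $\ell_i(\theta)=\log(1-p_i+p_i\Lambda_i)$ over the visited sequences. Write $\Delta_i=\nabla\ell_i$.

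When needed, we extend a stopped rule by taking one measurement from each later sequence. Let $\mathcal G_i$ be the record on leaving sequence $i$. Unless stated otherwise, $C$ denotes constants that depend only on $\kappa$, $F_0$, and $F_1$.

**Lemma 1:** The following hold on $\Theta_\kappa$ for every rule that eventually leaves each sequence.

1. The derivatives of $\ell_i$ of orders one to three are bounded by $C$.
2. Under $\mathbb P_\theta$, both $\Delta_i$ and $\nabla^2\ell_i+\Delta_i\Delta_i^\top$ are martingale differences for $(\mathcal G_i)$.
3. If (4) is restarted from $p_j=\theta_0$ with the same data, the resulting scores $\Delta_i'$ satisfy $\sum_{i\ge j}|\Delta_i-\Delta_i'|\le C$.

*Proof:* The log-odds $x_i=\log(p_i/(1-p_i))$ are bounded and satisfy $x_{i+1}=\Psi(\theta,x_i+\log\Lambda_i)$, where

$$\Psi(\theta,z)=\log\frac{\theta_0+\theta_1e^z}{1-\theta_0+(1-\theta_1)e^z}.$$

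The case $\Lambda_i=0$ is covered by continuity. All derivatives of $\Psi$ up to order three are bounded. Also $|\partial_z\Psi|\le\rho$ for some $\rho\in(0,1)$, because $\partial_z\Psi$ is a difference of two values of the logistic function at arguments a bounded distance apart.

A derivative of $x_{i+1}$ of order $k\le3$ equals $\partial_z\Psi$ times the same derivative of $x_i$, plus terms involving only lower-order derivatives of $x_i$. Induction on $k$ bounds all of them. Part 1 follows from $\ell_i=\log(1+e^{x_i}\Lambda_i)-\log(1+e^{x_i})$.

Differentiation gives

$$\Delta_i=(\pi_i-p_i)\nabla x_i,\qquad \nabla^2\ell_i+\Delta_i\Delta_i^\top=(\pi_i-p_i)\big[\nabla^2x_i+(1-2p_i)\nabla x_i\nabla x_i^\top\big].$$

Here $p_i$ and $\pi_i$ are the conditional means of $\mathsf T_i$ given $\mathcal G_{i-1}$ and $\mathcal G_i$. This proves part 2.

For part 3, contraction gives $|x_i-x_i'|\le C\rho^{i-j}$. The differentiated recursion then gives $|\nabla x_i-\nabla x_i'|\le C(i-j+1)\rho^{i-j}$. Finally, $\pi_i-p_i$ is uniformly Lipschitz in $x_i$. ∎

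## Appendix B: Proof of Theorem 1

*Step 1: A finite-horizon convex problem.* Fix $\kappa$ and let $\theta\in\Theta_\kappa$. For an $m$-design $\phi$ and $j\in\{0,1\}$, let $I_{\phi,j}(\theta)$ be the mean of $\sum_{i\le s_m}\Delta_i\Delta_i^\top$ when the chain starts from $\mathsf T_0=j$. In both cases the recursion (4) starts from $p_1=\theta_0$. By Lemma 1, $I_{\phi,0}=I_\phi$.

Let $\mathcal J_m(\theta)$ be the closed convex hull of all the matrices $I_{\phi,j}(\theta)/m$, and define

$$v_m(\theta)=\min_{J\in\mathcal J_m(\theta)}\operatorname{tr}J^{-1}.$$

We claim that $1/C\le v_m\le C$ for all large $m$. The lower bound follows from Lemma 1. For the upper bound, take $k$ measurements per sequence. By (W1),

$$\mathbb E_\theta|\pi_i-\mathsf T_i|=2\,\mathbb E_\theta[\pi_i(1-\pi_i)]\le2\beta^k .$$

Moreover,

$$\nabla p_{i+1}=(1-\pi_i,\pi_i)^\top+(\theta_1-\theta_0)\pi_i(1-\pi_i)\nabla x_i .\tag{5}$$

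Hence $\Delta_{i+1}$ is within $C\beta^k$ in $L^1$ of the score of the fully observed transition $(\mathsf T_i,\mathsf T_{i+1})$. For $i\ge1$, that score has a diagonal second-moment matrix with entries $\mathbb P_\theta(\mathsf T_i=j)/[\theta_j(1-\theta_j)]\ge4\kappa$. A large fixed $k$ proves the claim.

The laws of the first $m$ types under $\theta$ and $\theta'$ are within $Cm|\theta-\theta'|$ in total variation. Together with Lemma 1, this gives

$$\|I_{\phi,j}(\theta)-I_{\phi,j}(\theta')\|\le Cm^2|\theta-\theta'|.\tag{6}$$

The function $\operatorname{tr}J^{-1}$ is strictly convex on positive definite matrices. Its minimizer $J^*$ is therefore unique, and by (6) both $J^*$ and $v_m$ are continuous in $\theta$.

Put $B=(J^*)^{-1}$. The first-order optimality condition gives $\operatorname{tr}(B^2J)\le\operatorname{tr}B=v_m$ for all $J\in\mathcal J_m(\theta)$. For every positive definite $J$, the Cauchy–Schwarz inequality gives

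$$\operatorname{tr}J^{-1}\ge v_m^2/\operatorname{tr}(B^2J).\tag{7}$$

*Step 2: A bound for every rule.* Divide the sequences into consecutive blocks, each ending with the sequence that supplies the block's $m$th measurement. Given the past, the first $m$ measurements of a block follow an $m$-design, started from a mixture of the two types.

By Lemma 1, restarting (4) and discarding the excess measurements of the last sequence changes the block's sum of $\Delta_i\Delta_i^\top$ by at most $C$. Therefore

$$\mathbb E_\theta\Big[\sum_{i\in\text{block}}|B\Delta_i|^2\,\Big|\,\text{past}\Big]\le mv_m+C.\tag{8}$$

An $n$-design meets at most $\lceil n/m\rceil$ blocks. Thus (7) and (8) yield $\liminf_nV_n\ge v_m-C/m$.

*Step 3: Learning rounds.* Choose a finitely supported distribution on pairs $(\phi,j)$ such that the average $J$ of $I_{\phi,j}(\theta)/m$ satisfies $\operatorname{tr}J^{-1}\le v_m+1/m$. Let $k=\lceil m^{1/4}\rceil$. A *learning round tuned to $\theta$* consists of three actions.

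1. Draw $(\phi,j)$ from this distribution.
2. Label new sequences from $k$ measurements each, until one receives label $j$ or $k$ sequences have been labeled.
3. Run $\phi$ from the next sequence.

A round takes at most $m+k^2$ measurements. Given the past, the sequence preceding $\phi$ has type $j$ except with probability at most $k\beta^k+(1-\kappa)^k\le C/m$. By Lemma 1,

$$\Big\|\mathbb E_\theta\Big[\sum_{i\in\text{round}}\Delta_i\Delta_i^\top\,\Big|\,\text{past}\Big]-mJ\Big\|\le C\sqrt m.\tag{9}$$

Run $\lfloor n/(m+k^2)\rfloor$ rounds and spend the remaining measurements on new sequences. Since $\|J^{-1}\|\le C$, this $n$-design shows that $\limsup_nV_n\le v_m+C/\sqrt m$.

Steps 2 and 3 hold for all large $m$. Hence $V_n$ converges, and

$$\sup_{\Theta_\kappa}|V-v_m|\le C/\sqrt m.\tag{10}$$

All assertions about $V$ follow.

*Step 4: The constant $K$.* Since $r_\phi\le m$, we have $K_m\ge g_0(0)$. Let $\phi_0$ be the $m$-design that leaves each sequence at its time $\sigma_1$. The time of entering sequence $j$ has the same law under $\mathbb Q_{j,y}$ and $\mathbb P_\circ$. By (W2) and Wald's identity,

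$$r_{\phi_0}(y)\ge(1-\beta)\,\mathbb E_\circ s_m\ge(1-\beta)^2m.\tag{11}$$

Thus every $K_m$ satisfies (3).

To prove convergence, fix an $m$-design $\phi$ and $\eta\in(0,1)$. Build an $n$-design $\phi'$ by repeating the following cycle: run $\phi$ on new sequences, then take fresh measurements from its last sequence until $\sigma_\eta$. Under $\mathbb P_\circ$ the cycles are i.i.d., with mean length at most $m+b_\eta$. By Wald's identity, the expected number that begin with at least $m$ measurements remaining is at least $(n-m)/(m+b_\eta)$.

Under $\mathbb Q_{j,y}$, the design $\phi'$ ends on an abnormal sequence if such a cycle begins at a sequence $i\le j$, its run of $\phi$ ends on an abnormal sequence, and its test never ends. These events are disjoint, and the record before sequence $i$ has law $\mathbb P_\circ$. Summing over $j\ge i$ and over the cycles gives

$$r_{\phi'}(y)\ge(1-\eta)\,r_\phi(y)\,\frac{n-m}{m+b_\eta}.$$

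Hence $\limsup_nK_n\le K_m(1+b_\eta/m)/(1-\eta)$. Take the lower limit in $m$, and then let $\eta\to0$. ∎

## Appendix C: Proof of Theorem 2

It suffices to work on $\{\epsilon\in\Theta_\kappa\}$ for each fixed $\kappa$. Choose $A$ with $\mathcal L\le A\Gamma$ there. We may force the strategy to stop by time $n=\lceil A\Gamma\rceil$, since this changes nothing when its cost is at most $A\Gamma$.

Let $\mathcal E=\{\bar{\mathscr C}_\Phi\le A\Gamma\}\in\mathcal F_\tau$, and let $\nu$ be the number of measurements from the declared sequence. We show that, for each $\eta>0$, the following inequalities fail on $\mathcal E\cap\{\epsilon\in\Theta_\kappa\}$ with vanishing probability:

$$\nu\ge D^{-1}\log^+M-\eta\Gamma,\tag{12}$$

$$N^2\mathsf R+\tau-\nu\ge2N\sqrt{V(\epsilon)}-\eta\Gamma.\tag{13}$$

Adding them proves the theorem.

*Step 1: Proof of (12).* We may assume $\log M\ge D\eta\Gamma$, since (12) is otherwise trivial. Let $d(\theta)$ be the smallest of the four transition probabilities. Changing one type from 1 to 0 affects at most two transition factors. Consequently,

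$$\mathsf P\ge\frac{Z}{1+\Lambda_\delta},\qquad Z=\mathbb E[d(\epsilon)^2\mid\mathcal F_\tau].$$

Since $\mathbb E[d(\epsilon)^2;Z\le z]\le z$, we have $\mathbb P(Z\le z)\le\mathbb P(d(\epsilon)^2\le\sqrt z)+\sqrt z$. Hence $Z>1/\Gamma$ with probability tending to one. On $\mathcal E$ this gives $1+\Lambda_\delta\ge M/(A\Gamma^2)$, so $\log\Lambda_\delta\ge\log M-o(\Gamma)$. Also,

$$\mathbb P(\mathcal E,\ \mathsf T_\delta=0)\le A\Gamma/M\to0 .$$

The measurements from abnormal sequences can be generated by reading successive entries of one i.i.d. list with law $F_1$. By the strong law, the first $n$ partial sums of its log-likelihood ratios differ from their means by $o_{\mathbb P}(n)$, uniformly. An abnormal declared sequence uses $\nu$ consecutive entries. Therefore $\log\Lambda_\delta\le D\nu+o_{\mathbb P}(\Gamma)$, and (12) follows.

*Step 2: Bounds on the likelihood.* Inequality (13) is trivial unless $N$ is at least a fixed positive multiple of $\Gamma$. We may thus assume, for a constant $A'$, that $n\le A'N$ and that $\mathsf R\le A'/N$ on $\mathcal E$.

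By (10), fix $m$ such that $2\sqrt{v_m-C/m}\ge2\sqrt V-\eta/2$ on $\Theta_\kappa$, with $C$ as in (8). Evaluate $B$, $v_m$, and

$$S=\sum_{i\le s_\tau}\Delta_i,\qquad \mathcal H=-\sum_{i\le s_\tau}\nabla^2\ell_i$$

at the true $\epsilon$.

The visited sequences meet at most $(\tau-\nu)/m+2$ of the blocks of Appendix B. Indeed, each such block, other than the last one and the one containing $\delta$, uses at least $m$ of the other $\tau-\nu$ measurements.

Apply Doob's inequality to the martingales of Lemma 1 and to the centered block sums in (8). Apply Markov's inequality to $|\hat\epsilon-\epsilon|^2\mathbf 1_{\mathcal E}$. Outside an event of probability at most $C'/\lambda^2$, we obtain on $\mathcal E\cap\{\epsilon\in\Theta_\kappa\}$ that

$$|S|\le\lambda\sqrt N,\qquad|\hat\epsilon-\epsilon|\le\frac\lambda{\sqrt N},\qquad \operatorname{tr}(B^2\mathcal H)\le\Big(v_m+\frac Cm\Big)(\tau-\nu+2m)+\lambda\sqrt N.\tag{14}$$

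Here $C'$ depends on neither $N$ nor $\lambda$.

*Step 3: Proof of (13).* We claim that, for fixed $\lambda$ and large $N$, these conditions imply (13). Otherwise, take outcomes violating the claim with $N\to\infty$. Along a subsequence,

$$\epsilon\to\theta,\qquad S/\sqrt N\to b,\qquad \mathcal H/N\to J,\qquad(\tau-\nu)/N\to z,$$

and $\sqrt N(\hat\epsilon-\epsilon)$ converges.

Let $q_N(u)$ be the posterior density in the local coordinate $\epsilon+u/\sqrt N$. Lemma 1 and the continuity of $g$ give

$$q_N(u)/q_N(0)\to\exp\big(b^\top u-\tfrac12u^\top Ju\big)$$

uniformly on compact sets. The densities $q_N$ have bounded second moments, so they are tight. It follows that $q_N(0)$ is bounded away from zero and infinity. Along a further subsequence, $q_N$ converges locally uniformly to a probability density proportional to the displayed limit.

This forces $J$ to be positive definite, and the limit is Gaussian with covariance $J^{-1}$. By Fatou's lemma, (7), and (14), we have $z>0$ and

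$$\liminf N\mathsf R\ge\operatorname{tr}J^{-1}\ge\frac{v_m(\theta)-C/m}{z}.$$

Thus $\liminf[N\mathsf R+(\tau-\nu)/N]\ge2\sqrt{V(\theta)}-\eta/2$. Since $\Gamma\ge N$, this contradicts the failure of (13). Finally, let $\lambda\to\infty$. ∎

## Appendix D: Proof of Theorem 3

Fix $\zeta,y_0\in(0,1)$ and $x_0>0$, and put $\eta=\zeta(1-\beta)^2/7$. Choose integers $k\ge b_\eta/\eta^2$ and $l$ with $y_0^l\le\eta$. Choose $h$ such that, under $F_1$, the event $\max_{n\le kl}L_n>h$ has probability at most $\eta$.

Let $\phi$ be the $t$-design that follows the strategy and stays on its last sequence if the strategy stops early. We consider $\theta=(x/t,y)$ with $x\le x_0$ and $y\le y_0$. All error terms below are uniform in this range.

*Step 1: A lower bound on the likelihood ratio.* Call an interval of sequences *quiet* if it satisfies all of the following:

- it has length at most $l$ and ends before $s_t$;
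- each of its sequences received fewer than $k$ measurements;
- the product of its $\Lambda_i$ is at most $h$.

Define

$$w_j=\sum_{n=1}^l(1-y)y^{n-1}\Lambda_j\cdots\Lambda_{j+n-1}\,\mathbf 1\{[j,j+n-1]\text{ is quiet}\}\in[0,h].$$

On $\mathcal F_t$, the likelihood ratio $d\mathbb P_\theta/d\mathbb P_\circ$ equals $\sum_z\mathbb P_\theta(z)\prod_i\Lambda_i^{z_i}$, where the sum is over type patterns $z\in\{0,1\}^{s_t}$. Retain only the patterns whose runs of ones are quiet and start more than $l$ positions apart. This gives the lower bound $(1-\theta_0)^{s_t}Z_1$, where

$$Z_j=Z_{j+1}+\theta_0w_jZ_{j+l+1},\qquad Z_j=1\ \text{ for }j>t .$$

Since $Z_{j+1}\le Z_j\le(1+\theta_0h)Z_{j+1}$ for every $j$, we have

$$Z_j/Z_{j+1}\ge1+\theta_0w_j(1+\theta_0h)^{-l}.$$

Taking logarithms and summing yields

$$\frac{d\mathbb P_\theta}{d\mathbb P_\circ}\ge e^{-xW-O(1/t)},\qquad W=\frac1t\Big(s_t-\sum_{j\le t}w_j\Big)\in[-h,1].$$

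The variable $W$ is bounded, and $\mathbb P_\circ(\tau\le t)\to0$. Jensen's inequality therefore gives

$$\mathbb P_\theta(\tau>t)\ge e^{-x\,\mathbb E_\circ W}-o(1).\tag{15}$$

*Step 2: The mean of $W$.* By a change of measure, $\mathbb E_\circ w_j$ is the $\mathbb Q_{j,y}$-probability that the abnormal run is quiet. Also $\mathbb P_\circ(s_t\ge j)=\mathbb Q_{j,y}(s_t\ge j)$. Hence

$$t\,\mathbb E_\circ W=\sum_{j\le t}\mathbb Q_{j,y}(\text{the run is reached and is not quiet}).$$

Let $\mathcal T$ be the event that some abnormal sequence receives at least $k$ measurements by time $t$. Outside $\mathcal T$, a run that is reached can fail to be quiet in only three ways.

- It is longer than $l$. This has probability at most $\eta$.
- It has length at most $l$, and its likelihood ratio exceeds $h$. This has probability at most $\eta$.
- It has length at most $l$ and contains $s_t$. Then sequence $j$ was entered during the last $kl$ steps. The probabilities of these entry events can be computed under $\mathbb P_\circ$, so their sum over $j$ is at most $kl$.

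For large $t$, it follows that

$$\mathbb E_\circ W\le\frac1t\sum_{j\le t}\mathbb Q_{j,y}(\mathcal T)+3\eta.\tag{16}$$

*Step 3: Conversion into a design.* Put $m=t+\lceil\eta t\rceil$. Define an $m$-design $\phi'$ that simulates $\phi$, with one change. Whenever $\phi$ takes its $k$th measurement from a sequence, $\phi'$ suspends the simulation and takes fresh measurements from that sequence until $\sigma_\eta$. These measurements are not passed to $\phi$. If the simulation finishes, $\phi'$ stays on the current sequence. It is cut off at time $m$.

There are at most $t/k$ suspensions. Those on normal sequences have expected total length at most $b_\eta t/k\le\eta^2t$, so their total exceeds $\eta t$ with probability at most $\eta$. The first suspension on an abnormal sequence ends with probability at most $\eta$. Thus, under $\mathbb Q_{j,y}$, the design $\phi'$ ends on an abnormal sequence with probability at least $\mathbb Q_{j,y}(\mathcal T)-2\eta$. By (16) and $r_{\phi'}\le m$, for large $t$,

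$$\mathbb E_\circ W\le r_{\phi'}(y)/t+5\eta\le r_{\phi'}(y)/m+7\eta .$$

Let $\phi''$ use $\phi'$ with probability $1-\zeta$ and the design $\phi_0$ of (11) otherwise. It does not depend on $x$ or $y$. The function $\bar r=r_{\phi''}/m$ satisfies

$$\bar r(y)\ge7\eta,\qquad \bar r(y)\ge(1-\zeta)\,\mathbb E_\circ W,\qquad\int_0^1\frac{g(0,y)}{\bar r(y)}\,dy\ge K_m .$$

*Step 4: Integration.* By (15) and the uniform continuity of $g$,

$$\begin{aligned}t\,\mathbb P(\tau>t)&\ge\int_0^{y_0}\!\!\int_0^{x_0}g(0,y)\,e^{-x\bar r(y)/(1-\zeta)}\,dx\,dy-o(1)\\&\ge(1-\zeta)(1-e^{-7\eta x_0})\Big[K_m-\frac{(1-y_0)\max g}{7\eta}\Big]-o(1).\end{aligned}$$

Let $t\to\infty$, then $x_0\to\infty$ and $y_0\to1$, and finally $\zeta\to0$. ∎

## Appendix E: Proof of Theorem 4

First keep $\eta$, $m$, and $\phi$ fixed. Call a round a *hit* if its confirmation test is applied to an abnormal sequence. A hit ends in acceptance with probability at least $1-\eta$. The expected number of hits is therefore at most $1/(1-\eta)$, and two or more occur with probability at most $\eta$.

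Condition on $\epsilon$, the past record, and the types of the visited sequences. At least one of the next two sequences is abnormal with probability at least $\epsilon_0$. Every round is thus a hit with probability at least $\eta\epsilon_0/2$.

Now suppose that the sequence preceding the round is normal. A pattern of the next $m$ types with a single run, starting at $j$, has probability at least $\epsilon_0(1-\epsilon_0)^m$ times its probability under $\mathbb Q_{j,\epsilon_1}$. The round is then a hit with probability at least

$$(1-\eta)\,\epsilon_0(1-\epsilon_0)^m\,r_\phi(\epsilon_1).$$

A round preceded by an abnormal sequence is either the first round or follows a hit. On average there are at most three such rounds. The total number $n$ of rounds consequently satisfies

$$\mathbb E_\epsilon n\le\min\Big\{M+1,\ \frac4{\eta\epsilon_0},\ 3+\frac1{(1-\eta)^2\epsilon_0(1-\epsilon_0)^m\,r_\phi(\epsilon_1)}\Big\}.\tag{17}$$

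Integrate against $g$. Use the first bound for $\epsilon_0<1/M$, the third for $1/M\le\epsilon_0\le x$, and the second for $\epsilon_0>x$. Letting $M\to\infty$ and then $x\to0$ gives

$$\limsup\frac{m\,\mathbb En}{\log M}\le\frac{K+\eta}{(1-\eta)^2}.$$

Given $\epsilon$, the time spent on screening and on tests of normal sequences has mean at most $(m+b_\eta)\mathbb E_\epsilon n\le(1+\eta)m\,\mathbb E_\epsilon n$. By the second bound in (17), this time is bounded in $\mathbb P$-probability as $M\to\infty$. The tests in hits are controlled by (W3). We obtain

$$\limsup\frac{\mathbb E\tau_{\rm d}}{\log M}\le\frac1{(1-\eta)D}+\frac{(1+\eta)(K+\eta)}{(1-\eta)^2},$$

$$\limsup\ \mathbb P\big(\tau_{\rm d}>(D^{-1}+\eta)\log M\big)\le\eta .$$

An error requires either a false acceptance or $\lceil M\rceil$ rounds without acceptance. Its probability is at most

$$\frac{\mathbb En}{M\log M}+\mathbb E\big(1-\eta\epsilon_0/4\big)^M=O(1/M).$$

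None of these estimates depends on the preceding sampling. Letting $\eta\to0$ sufficiently slowly proves the theorem. ∎

## Appendix F: Proof of Theorem 5

Fix a small $\kappa$ and a large $m$, and write $a=a(\epsilon)$. The prior satisfies $\mathbb P(a\le x)=O(x)$. All estimates below are projected onto $[0,1]^2$, and they are set to $(0,0)$ when undefined.

*Step 1: The pilot.* All pilot labels are correct except with probability $O(N^{-8})$. For the true chain without truncation, $n_0$ and $n_1$ are sums of $q$ independent geometric variables with parameters $\epsilon_0$ and $1-\epsilon_1$. Thus $\mathbb E_\epsilon(n_0+n_1)\le2q/a$, and

$$\mathbb E\min\{2q/a,N^2\}=O(q\log N).$$

The pilot therefore has expected duration $O(q\log^2N)=o(N)$. It is truncated with probability $O(qN^{-2}\log N)$.

Let $\mathcal A$ be the event that the pilot is completed and that both $\tilde\epsilon_0/\epsilon_0$ and $(1-\tilde\epsilon_1)/(1-\epsilon_1)$ are within $N^{-1/3}$ of one. The multiplicative Chernoff bound for Bernoulli trials bounds the relevant deviations of $n_0$ and $n_1$ by $O(e^{-cN^{1/12}})$, uniformly in $\epsilon$. Hence $\mathbb P(\mathcal A^c)=O(N^{-5/4}\log N)$.

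The second stage always takes $O(N^2)$ measurements, since $\tilde a\ge q/\lceil N^2\rceil$. Its duration and the estimation loss on $\mathcal A^c$ thus contribute $o(N)$. In the next two steps we condition on $\epsilon$ and on a pilot record in $\mathcal A$.

*Step 2: The boundary case.* Constants in this step depend only on $F_0$ and $F_1$. For large $N$, we have $a/2\le\tilde a\le2a$ and $\epsilon\notin\Theta_{2\kappa}$. Number the new sequences $1,\dots,n+1$, where $n=\lceil N/\sqrt{\tilde a}\rceil$.

Let $\alpha_j\le\tilde a/4$ be the known probability of mislabeling type $j$, and put

$$U_i=\frac{\text{label}_i-\alpha_0}{1-\alpha_0-\alpha_1}=\mathsf T_i+\xi_i .$$

Given the types, the $\xi_i$ are independent and centered, with variances at most $\tilde a$. Estimate $\epsilon_1$ by $\sum_{i\le n}U_iU_{i+1}/Y$, where $Y=\sum_{i\le n}U_i$. Before projection the error is $X/Y$, where

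$$X=\sum_{i\le n}\big[\mathsf T_i(\mathsf T_{i+1}-\epsilon_1)+\mathsf T_i\xi_{i+1}+\xi_i(\mathsf T_{i+1}-\epsilon_1)+\xi_i\xi_{i+1}\big].$$

Let $\bar Y$ be the mean of $Y$. Each of the four sums has orthogonal terms, so $\mathbb EX^2\le C(\bar Y+na)$.

Put $\gamma=\epsilon_0+1-\epsilon_1\in(0,2)$, and suppose that $na\ge2$. Summing $\mathbb E\mathsf T_{i+1}=\epsilon_0+(1-\gamma)\mathbb E\mathsf T_i$ gives $\gamma\bar Y\ge n\epsilon_0-1\ge na/2$. Also,

$$\operatorname{Cov}(\mathsf T_i,\mathsf T_{i+k})=(1-\gamma)^k\operatorname{Var}\mathsf T_i,$$

so $\operatorname{Var}Y\le4\bar Y/\gamma+2na$. The mean squared error is therefore at most

$$\mathbb P(Y<\bar Y/2)+\frac{4\,\mathbb EX^2}{\bar Y^2}\le\frac C{na}.$$

This bound is trivial when $na<2$. Exchanging the two types gives the same bound for $\epsilon_0$. The weighted estimation loss and the duration of this stage add up to at most $CNa^{-1/2}\log(e/a)$ in conditional mean.

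*Step 3: The interior case.* Now $\epsilon\in\Theta_{\kappa/2}$ for large $N$. Let $n$ be the number of rounds, and let $J$ be the matrix used to tune them to $\tilde\epsilon$. Let $\ell$ be the sum of the $\ell_i$ over the sequences in these rounds, with (4) run from sequence 1. Define

$$S=\nabla\ell(\epsilon),\qquad\tilde{\mathcal H}=-\nabla^2\ell(\tilde\epsilon),\qquad\check\epsilon=\tilde\epsilon+\tilde{\mathcal H}^{-1}\nabla\ell(\tilde\epsilon).$$

Since $|\tilde\epsilon-\epsilon|\le2N^{-1/3}$, (6) shows that (9) holds under $\mathbb P_\epsilon$ with this $J$ when $N$ is large. By Lemma 1 and Azuma's inequality over the rounds,

$$\Big\|\frac{\mathbb E[SS^\top]}{nm}-J\Big\|\le\frac C{\sqrt m},\qquad\Big\|\frac{\tilde{\mathcal H}}{nm}-J\Big\|\le\frac C{\sqrt m}.$$

The second bound holds outside an event whose probability is exponentially small in $N$. When it holds, Taylor's formula gives

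$$\check\epsilon-\epsilon=\tilde{\mathcal H}^{-1}S+O(N^{-2/3}),\qquad|\tilde{\mathcal H}^{-1}S|\le\Big(1+\frac C{\sqrt m}\Big)\frac{|J^{-1}S|}{nm}.$$

The conditional mean squared error is thus at most $(v_m(\tilde\epsilon)+C/\sqrt m)/(nm)+o(1/N)$. The duration is at most $nm(1+C/\sqrt m)$. By the choice of $n$ and (10), the conditional cost is at most

$$2N\sqrt{V(\epsilon)}+CN/\sqrt m+o(N),$$

uniformly over the conditioning.

*Step 4: Averaging.* The upper limit of $N^{-1}\mathbb E[N^2|\check\epsilon-\epsilon|^2+\tau_{\rm e}]$ is at most

$$2\,\mathbb E\big[\sqrt{V(\epsilon)};\epsilon\in\Theta_{\kappa/2}\big]+\frac{C_\kappa}{\sqrt m}+C'\,\mathbb E\big[a^{-1/2}\log(e/a);\epsilon\notin\Theta_{2\kappa}\big],$$

where $C'$ does not depend on $\kappa$. This bound is finite. Theorem 2 with $M=0$ and Fatou's lemma therefore imply $\mathbb E\sqrt{V(\epsilon)}<\infty$.

The last two terms vanish when $m\to\infty$ and then $\kappa\to0$. A diagonal choice of $\kappa$ and $m$ completes the proof. ∎

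## Appendix G: Proof of Theorem 6

*Step 1: Upper bound in expectation.* The posterior mean has no larger mean squared error than $\check\epsilon$. Bounded values of $N$ or $M$ contribute only $O(1)$ to the normalized cost. Theorems 4 and 5 therefore give

$$\mathbb E\bar{\mathscr C}_{\Phi^*}\le\mathbb E\mathcal L+K\log^+M+o(\Gamma).\tag{18}$$

*Step 2: Convergence in probability.* For $\Phi^*$, put

$$X=\big(N^2\mathsf R+\tau_{\rm e}-2N\sqrt{V(\epsilon)}\big)/\Gamma .$$

Theorem 5 gives $\mathbb EX\le o(1)$. Theorem 4 gives $(\bar{\mathscr C}_{\Phi^*}-\mathcal L)/\Gamma\le X+o_{\mathbb P}(1)$. By Theorem 2, the negative part $X^-$ tends to zero in probability.

Since $X^-\le2\sqrt{V(\epsilon)}$, which is integrable, we get $\mathbb EX^-\to0$ and hence $\mathbb E|X|\to0$. It follows that $\bar{\mathscr C}_{\Phi^*}=\mathcal L+o_{\mathbb P}(\Gamma)$. Because $\mathcal L/\Gamma\ge\min\{2\sqrt{V(\epsilon)},1/D\}>0$, this identity and Theorem 2 prove part 1.

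*Step 3: Lower bound in expectation.* By (18), it suffices to consider strategies with $\mathbb E\bar{\mathscr C}_\Phi=O(\Gamma)$. Their error probability is $O(\Gamma/M)$. With $t_0=\lceil\Gamma^2\rceil$,

$$\mathbb E\bar{\mathscr C}_\Phi\ge\mathbb E\min\{\bar{\mathscr C}_\Phi,t_0\}+\sum_{t\ge t_0}\mathbb P(\tau>t).\tag{19}$$

By Theorem 2 and dominated convergence, the first term is at least $\mathbb E\mathcal L-o(\Gamma)$. Next,

$$\mathbb P(\mathsf T_1=\dots=\mathsf T_t=0)=\mathbb E(1-\epsilon_0)^t\ge\frac{g_{\min}}{t+1}.\tag{20}$$

On this event, stopping by time $t$ produces an error. Hence $\mathbb P_\circ(\tau\le t)=O(t\Gamma/M)$, which is $O(1/\Gamma)$ for $t\le M/\Gamma^2$.

Theorem 3 applies to arbitrary sequences of strategies and times. It therefore gives $\mathbb P(\tau>t)\ge(K-o(1))/t$ uniformly for $t_0\le t\le M/\Gamma^2$. The sum in (19) is at least

$$(K-o(1))\big(\log^+M-4\log\Gamma-1\big)^+=K\log^+M-o(\Gamma).$$

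This matches (18) and proves part 2. ∎

## Appendix H: Proofs of Propositions 1 and 2

*Proof of Proposition 1:* If $\mathbb P_\circ(\tau=\infty)>0$, then (20) gives $\mathbb P(\tau>t)\ge g_{\min}\mathbb P_\circ(\tau=\infty)/(t+1)$, so $\mathbb E\tau=\infty$.

Otherwise, let $\mathcal N$ be the event that all visited sequences are normal. Since $\mathbb P(\mathcal N\mid\mathcal F_\tau)\le\mathsf P\le1/M$, (20) gives

$$\mathbb E\tau\ge\mathbb Es_\tau\ge M\,\mathbb E[s_\tau;\mathcal N]\ge M\sum_{s\ge1}\frac{s\,g_{\min}}{s+1}\,\mathbb P_\circ(s_\tau=s)\ge\frac{Mg_{\min}}2 .$$

Multiply by $c_{\rm s}$. ∎

*Proof of Proposition 2:* At $\theta=(p,p)$ the types are i.i.d. Suppose that each sequence is sampled by the same stopping rule, using only its own measurements and independent randomization. Let $\bar n<\infty$ be the mean number of measurements per sequence. The $\pi_i$ are then i.i.d. with mean $p$. Put

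$$w=\frac{\operatorname{Var}\pi_1}{p(1-p)}=\mathbb E_\theta[\pi_1\mid\mathsf T_1=1]-\mathbb E_\theta[\pi_1\mid\mathsf T_1=0]\le1 .$$

By (5), for $i\ge2$,

$$\Delta_i=\frac{\pi_i-p}{p(1-p)}\,(1-\pi_{i-1},\pi_{i-1})^\top .$$

The strong law and bounded convergence give $I_m/m\to J=\mathbb E_\theta[\Delta_2\Delta_2^\top]/\bar n$. The second-moment matrix of $(1-\pi_1,\pi_1)$ has determinant $wp(1-p)$ and trace $1-2p(1-p)(1-w)$. Therefore

$$\operatorname{tr}J^{-1}=\frac{\bar n\,[1-2p(1-p)(1-w)]}{w^2}\in\Big[\frac{\bar n}{2w},\ \frac{\bar n}{w^2}\Big].\tag{21}$$

First let the rule leave a sequence when its likelihood ratio is at most 1 or at least $p^{-2}$. By (W2) and (W3),

$$\bar n\le\frac1{1-\beta}+O\Big(p\log\frac1p\Big),\qquad w\ge\frac{1-\beta}{1+p}-\frac p{1-p}.$$

Since $V(p,p)\le\operatorname{tr}J^{-1}$, (21) proves the bound on $V$.

Now let the number of measurements be independent of the data. For every $k\ge1$, Markov's inequality and $\bar n\ge1$ give

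$$\frac w{\bar n}\le\frac1k+\max_{n\le k}\mathbb E_{F_1}\Big[\frac{pL_n}{1-p+pL_n}\Big].$$

For fixed $k$, the last term tends to zero with $p$ and does not depend on the rule. Thus (21) gives $V^{\rm ind}(p)\to\infty$.

If $\chi=\int f_1^2/f_0<\infty$, that term is at most $2p\chi^k$ for $p\le1/2$. Taking $k=\lfloor\log(1/p)/(2\log\chi)\rfloor$ proves the logarithmic bound. ∎

## References

[1] J. Heydari and A. Tajer, "Quickest search and learning over correlated sequences: Theory and application," *IEEE Trans. Signal Process.*, vol. 67, 2019, doi: 10.1109/TSP.2018.2883014.

[2] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 5375–5386, 2011.

[3] J. Heydari, A. Tajer, and H. V. Poor, "Quickest linear search over correlated sequences," *IEEE Trans. Inf. Theory*, vol. 62, no. 10, pp. 5786–5808, 2016.

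[4] P. J. Bickel and J. A. Yahav, "Asymptotically pointwise optimal procedures in sequential analysis," in *Proc. 5th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1967, pp. 401–413.

[5] P. J. Bickel and J. A. Yahav, "Asymptotically optimal Bayes and minimax procedures in sequential estimation," *Ann. Math. Statist.*, vol. 39, pp. 442–456, 1968.

[6] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, no. 3, pp. 755–770, 1959.

[7] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, vol. 34, pp. 705–750, 1963.

[8] V. J. Yohai, "Asymptotically optimal Bayes sequential design of experiments for estimation," *Ann. Statist.*, vol. 1, no. 5, pp. 822–837, 1973.

[9] G. Atia and S. Aeron, "Asymptotic optimality results for controlled sequential estimation," in *Proc. 51st Allerton Conf. Commun., Control, Comput.*, 2013, pp. 1098–1105.

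[10] X. Li and H. Zhao, "Globally-optimal greedy experiment selection for active sequential estimation," arXiv:2402.08602.

[11] L. Thorbergsson and G. Hooker, "Experimental design for partially observed Markov decision processes," arXiv:1209.4019.

[12] J. C. H. Lee and P. Valiant, "Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins," arXiv:1904.09228.

[13] M. L. Malloy, G. Tang, and R. D. Nowak, "The sample complexity of search over multiple populations," arXiv:1209.1380.

[14] K. Jamieson, D. Haas, and B. Recht, "On the detection of mixture distributions with applications to the most biased coin problem," arXiv:1603.08037.

[15] J. Kiefer, "General equivalence theory for optimum designs (approximate theory)," *Ann. Statist.*, vol. 2, no. 5, pp. 849–879, 1974.

[16] O. Cappé, E. Moulines, and T. Rydén, *Inference in Hidden Markov Models*. New York, NY, USA: Springer, 2005.

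[17] R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg, "Asymptotically efficient identification of known-sensor hidden Markov models," arXiv:1702.00155.

[18] A. Gut, *Stopped Random Walks: Limit Theorems and Applications*, 2nd ed. New York, NY, USA: Springer, 2009.
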